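# Shape optimization of the planar Boussinesq system without smallness or slope restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem, posed by Ceretani, Hu, Mu and Rautenberg, of shaping the bottom of a planar container so that a stationary Boussinesq flow has the smallest temperature variance. The Reynolds, Prandtl and Grashof numbers and the size of the data are arbitrary, and the bound on the slope of the bottom may be dropped. We prove that optimal shapes exist and, for $H^2$ boundary data, satisfy a first-order condition of Fritz John type. No regularity of the bottom beyond $H^1$ is assumed. If the multiplier of the cost is nonzero, the optimal bottom is $C^{1,\alpha}$, and for smooth data it is $C^\infty$ away from the active constraints. For a dense set of source terms, every optimal shape has such a multiplier. For smooth boundary data and generic smooth sources, at most one optimal shape has inactive constraints, and that shape is smooth.

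**Key words.** Shape optimization, Boussinesq equations, optimality condition, regularity of optimal shapes.

**AMS subject classifications.** 49Q10, 49K20, 76D05, 35R35.

## 1. Introduction

This paper concerns the design of a container in which a buoyancy-driven stationary flow should keep the temperature $T$ nearly constant. The container is
$$\Omega_\gamma=\{0<x_1<1,\ \gamma(x_1)<x_2<1\},$$
and only its bottom $\Gamma_\gamma$, the graph of $\gamma$, may be changed. Given $\lambda_1,\lambda_2>0$ and $\nu\in(0,1)$, one minimizes
$$J=\int_{\Omega_\gamma}(T-I)^2+\frac{\lambda_1}{2}\int_0^1\gamma'^2+\frac{\lambda_2}{2}\Big(\int_0^1\gamma\Big)^2,\qquad I=\frac1{|\Omega_\gamma|}\int_{\Omega_\gamma}T,$$
over
$$H_{\nu,L}=\{\gamma\in H_0^1(0,1):\ \gamma\le1-\nu,\ |\gamma'|\le L\}.$$

The problem is due to Ceretani, Hu, Mu and Rautenberg [6]. They obtain an optimal shape [6, Theorem 3.3] and an optimality condition [6, Theorem 5.3] under three restrictions. The dimensionless numbers and the data are small. The bound $L$ is finite. Finally, the optimality condition concerns a subclass of $H^3$ bottoms that are flat near the corners, whereas the minimizer over $H_{\nu,L}$ is only known to be Lipschitz.

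We allow arbitrary positive Reynolds, Prandtl and Grashof numbers, data of any size, and $0<L\le\infty$. The flow need not be unique, so $J$ is minimized over pairs consisting of a bottom and a flow. Under the integrability hypotheses of Section 2, we prove the following.

1. Optimal pairs exist (Theorem 3.1).
2. Every optimal pair satisfies a first-order condition with a multiplier $\lambda_0\in\{0,1\}$ in front of the cost (Theorem 5.3). The pair is called *normal* if one can take $\lambda_0=1$.
3. The bottom of a normal optimal pair belongs to $W^{2,s}(0,1)$ for some $s>1$, even if $L=\infty$. It satisfies the optimality condition in boundary form. For smooth data it is $C^\infty$ where no constraint is active (Theorem 5.4).
4. Normality holds in the regime of [6] and, for zero sources, under an explicit bound on the Grashof number (Proposition 5.6). For arbitrary parameters, all optimal pairs are normal after a suitable, arbitrarily small polynomial change of the sources (Theorem 6.1).
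5. For smooth boundary data and a residual set of smooth sources, all optimal pairs with inactive constraints are normal and have the same bottom (Theorem 6.2).

We do not prove normality for every source.

Existence for large data is the most classical part; see [18] for the state system and [9, 21] for related shape problems. Optimality conditions for Navier–Stokes shapes are usually derived under a hypothesis that makes the flow unique, as in [6, 11]. For control problems with several states on a fixed domain, see [1]. Regularity of optimal shapes for scalar problems with a perimeter term is studied in [8].

Our starting point is a Lipschitz estimate for the solution operator in terms of $\|\gamma-\eta\|_\infty$, uniform over continuous graphs. It combines monotonicity with a vertical shift, as Burenkov and Lamberti [5] did for eigenvalues. The use of such shifts to gain regularity follows Savaré [20]. Lamboley and Pierre [16] showed that monotone shape functionals have measures as derivatives under a geometric condition on the domain. The reduction of stationary flows to finitely many modes is classical [10]. The density argument and the constant rank argument in Section 6 are adapted from sub-Riemannian geometry, where they are due to Rifford and Trélat [19] and Agrachev [3]; see also [4].

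Section 2 treats the state system and Section 3 the existence of optimal shapes. Section 4 introduces the adjoint system. Section 5 contains the shape calculus, the optimality condition and the regularity theorem. Section 6 deals with generic sources, and Section 7 lists open questions.

## 2. The Boussinesq system

Put $a_1=1/\mathrm{Re}$, $a_2=1/(\mathrm{Re}\,\mathrm{Pr})$, $\beta=\mathrm{Gr}/\mathrm{Re}^2$ and $\mathbf e=(0,1)$. The state system is
$$\begin{gathered}v\cdot\nabla v-a_1\Delta v+\nabla p-\beta T\mathbf e=g_1,\quad \operatorname{div}v=0,\quad v\cdot\nabla T-a_2\Delta T=g_2\quad\text{in }\Omega_\gamma,\\ v=0,\quad T=T_d\quad\text{on }\partial\Omega_\gamma.\end{gathered}\tag{2.1}$$
The source $g=(g_1,g_2)$ and the function $T_d$ are given on $\Sigma=(0,1)\times(-\infty,1)$. We use three hypotheses, each understood on every rectangle $(0,1)\times(-M,1)$:

- **(H1)** $g\in L^2$ and $T_d\in H^1\cap L^\infty$.
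- **(H2)** $g\in L^2$ and $T_d\in H^2$.
- **(H3)** $g$ and $T_d$ are $C^\infty$ up to the boundary.

In [6], $T_d$ also vanishes on the fixed walls. The data there satisfy (H1) in the existence theorem and (H2) in the optimality condition.

Fix $M>0$ and set
$$D=(0,1)\times(-M,1),\qquad \mathcal C=\{\gamma\in C[0,1]:-M<\gamma<1-\nu/2\}.$$
The set $\mathcal C$ carries the uniform topology. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $L^2$ for $L^2(D;\mathbb R^3)$. The unknown is $u=(v,\theta)$, where $\theta=T-T_d$. With $z=(w,S)$, define
$$X_\gamma=\{u\in H^1(\mathbb R^2;\mathbb R^3):\operatorname{div}v=0,\ u=0\text{ a.e. outside }\Omega_\gamma\},$$
$$a(u,z)=a_1(\nabla v,\nabla w)+a_2(\nabla\theta,\nabla S).$$
On $X_\gamma$ we have $\pi\|u\|\le\|\nabla u\|$. Let $Y$ be the space of continuous $u\in H^1(\mathbb R^2;\mathbb R^3)$ that vanish outside $D$ and satisfy $\operatorname{div}v=0$, with norm $\|u\|_{H^1}+\|u\|_\infty$.

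For $f\in L^{3/2}(D;\mathbb R^3)$, let $K_\gamma f\in X_\gamma$ solve $a(K_\gamma f,z)=(f,z)$ for all $z\in X_\gamma$. Then
$$e_\gamma(f):=(f,K_\gamma f)=\max_{u\in X_\gamma}\big(2(f,u)-a(u,u)\big).$$
A *state* for $(\gamma,g)$ is a weak solution of (2.1), that is, an element $u\in X_\gamma$ such that
$$a(u,z)=\langle N(u)+g,z\rangle\quad\forall z\in X_\gamma,\qquad N(u)=(\beta T\mathbf e-v\cdot\nabla v,\ a_2\Delta T_d-v\cdot\nabla T).\tag{2.2}$$

### 2.1. Vertical deformations

Let $H\in C^\infty(\mathbb R^2)$ be bounded along with each of its derivatives. For small $|t|$, the map $\Phi_t=\mathrm{id}+tH\mathbf e$ is a diffeomorphism of $\mathbb R^2$. The Piola transform
$$R_tu=\Big(\frac{D\Phi_t\,v}{\det D\Phi_t},\ \theta\Big)\circ\Phi_t^{-1}$$
preserves the divergence constraint. By a change of variables, $a^t(u,z)=a(R_tu,R_tz)$ is a smooth family of bounded forms on $H^1(\mathbb R^2)$. Moreover $R_tu\to u$ in $H^1$ as $t\to0$, and
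$$\|R_tu-u\|\le C|t|\|u\|_{H^1},\qquad \frac{R_tu-u}{t}\to\Lambda u:=-H\partial_2u+(-v_1\partial_2H,\ v_1\partial_1H,\ 0)\ \text{ in }L^2(\mathbb R^2).\tag{2.3}$$
No boundary enters these facts, so the constants are independent of $\gamma$.

Fix a smooth $\chi(x_2)$ equal to $1$ for $x_2\le1-\nu/4$ and to $0$ for $x_2\ge1-\nu/8$. If $H=h(x_1)\chi(x_2)$ and $\gamma\in\mathcal C$, then $R_t$ maps $X_\gamma$ onto $X_{\gamma+th}$. Hence
$$e_{\gamma+th}(f)=\max_{u\in X_\gamma}\big(2(f,R_tu)-a^t(u,u)\big).\tag{2.4}$$
Taking $h=1$ also shows that $\bigcup_{t>0}X_{\gamma+t}$ is dense in $X_\gamma$. A polygonal graph fits between $\gamma$ and $\gamma+t$, so $X_\gamma$ is the closure of its smooth elements with compact support in $\Omega_\gamma$. It is thus the usual energy space.

**Lemma 2.1 (Uniform estimates on continuous graphs).** *There is $C$ such that, for all $\gamma,\eta\in\mathcal C$,*
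$$\|(K_\gamma-K_\eta)f\|\le C\|\gamma-\eta\|_\infty\|f\|,\qquad \|K_\gamma f\|_Y\le C\|f\|_{L^{3/2}}.\tag{2.5}$$
*The operator $K_\gamma:L^2\to Y$ is compact and depends continuously on $\gamma\in\mathcal C$ in operator norm.*

*Proof.* Take $h=1$ in (2.4). The maximizers are bounded in $H^1$ by $C\|f\|$, so (2.3) gives
$$|e_{\gamma+t}(f)-e_\gamma(f)|\le C|t|\|f\|^2.$$
If $t=\|\gamma-\eta\|_\infty$ is small, inclusion of the spaces gives $e_{\gamma+t}\le e_\eta\le e_{\gamma-t}$. Since $K_\gamma-K_\eta$ is self-adjoint on $L^2$, the first estimate follows. For $t$ bounded away from zero it is trivial.

If $\eta\ge\gamma$ and $\delta=(K_\gamma-K_\eta)f$, orthogonality gives $a(\delta,\delta)=e_\gamma(f)-e_\eta(f)$. Comparing general $\gamma,\eta$ with $\max(\gamma,\eta)$, we find that $\gamma\mapsto K_\gamma$ is continuous into $\mathcal L(L^2,H^1)$.

Now let $f\in L^{3/2}$ and $u=K_\gamma f$. We use two choices of $H$. The first is $\chi$. The second is a function of $x_2$ equal to $0$ for $x_2\le1-\nu/2$ and to $-1$ for $x_2\ge1-\nu/3$. In both cases $R_tu\in X_\gamma$ for small $t>0$. Interpolating (2.3) with the $L^6$ bound gives $\|R_tu-u\|_{L^3}\le Ct^{1/2}\|u\|_{H^1}$. Therefore
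$$a(R_tu-u,R_tu-u)=a^t(u,u)-a(u,u)-2(f,R_tu-u)\le Ct^{1/2}\|f\|_{L^{3/2}}^2.$$
The two maps $R_t$ are translations on two overlapping half planes. It follows that
$$\|u(\cdot+t\mathbf e)-u\|_{H^1(\mathbb R^2)}^2\le C\min(t^{1/2},1)\|f\|_{L^{3/2}}^2\qquad(t>0).$$
Put $[u]_s^2=\int(1+|\xi|^2)(1+|\xi_2|)^s|\hat u|^2d\xi$. Integrating the last estimate against $t^{-5/4}dt$ yields $[u]_{1/4}\le C\|f\|_{L^{3/2}}$. The function $(1+|\xi|^2)^{-1}(1+|\xi_2|)^{-1/8}$ is integrable, so
$$\|\hat u\|_{L^1}\le C[u]_{1/8}\le C\|u\|_{H^1}^{1/2}[u]_{1/4}^{1/2}.$$
This proves the second estimate in (2.5). Applied to differences, it also transfers compactness and norm continuity from $\mathcal L(L^2,H^1)$ to $\mathcal L(L^2,Y)$. ∎

### 2.2. Weak solutions and boundary regularity

**Theorem 2.2 (Existence and stability of states).** *Assume (H1). Every $\gamma\in\mathcal C$ has a state. All states satisfy $\|u\|_{H^1}\le R$, with $R$ uniform in $\gamma\in\mathcal C$ and in $g$ on bounded subsets of $L^2$. If $(\gamma_n,g_n)\to(\gamma,g)$ in $\mathcal C\times L^2$, any corresponding states have a subsequence converging weakly in $H^1$ to a state for $(\gamma,g)$. Under (H2), every state satisfies $u\in Y$ and $N(u)\in L^2$.*

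*Proof.* Given $(\bar v,0)\in X_\gamma$, use the Lax–Milgram lemma to solve the heat equation with convective term $\bar v\cdot\nabla T$, and then the momentum equation with convective term $\bar v\cdot\nabla v$.

For $c\in\mathbb R$, let $k=\|T_d-c\|_{L^\infty(\Omega_\gamma)}$ and $\varphi=\operatorname{sign}(T-c)(|T-c|-k)^+$. Since $|\varphi|\le|\theta|$, we have $\varphi\in H_0^1(\Omega_\gamma)$. Testing with $\varphi$ removes the convective term and gives $a_2\|\nabla\varphi\|^2=(g_2,\varphi)$. Thus
$$|T-c|\le k+|\varphi|,\qquad\|\varphi\|\le\|g_2\|_{L^2(\Omega_\gamma)}/(\pi^2a_2).\tag{2.6}$$
Testing the momentum equation with $v$ now bounds $\|\nabla v\|$ independently of $\bar v$. Also
$$a_2\|\nabla\theta\|^2=(g_2,\theta)-a_2(\nabla T_d,\nabla\theta)+(T_d\bar v,\nabla\theta).$$
By the compact embedding into $L^4(D)$, the map $\bar v\mapsto v$ is weakly continuous on a ball that it preserves. The Schauder–Tychonoff theorem gives a state, and the estimates above apply to every state.

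For the stability statement, extract a subsequence with $u_n\rightharpoonup u$ in $H^1$ and $u_n\to u$ in $L^4$. Then $u\in X_\gamma$. Any $z\in X_{\gamma+t}$, $t>0$, lies in $X_{\gamma_n}$ for large $n$. We pass to the limit in (2.2) for these $z$ and conclude by density.

Under (H2) we have $N(u)\in L^{3/2}$. Hence $u\in Y$ by (2.5), and then $N(u)\in L^2$. ∎

Once a bottom has been shown to be Lipschitz, we use the following known facts. See [17] for the Stokes system and [13, 15] for the Laplacian. The subscript in $L^q_0$ indicates zero mean.

**Theorem 2.3 (Known estimates in Lipschitz domains).** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with connected boundary. There is $q>4$ with the following properties.*

*(a) The maps $(v,p)\mapsto(-\Delta v+\nabla p,\operatorname{div}v)$ from $W_0^{1,q}\times L_0^q$ to $W^{-1,q}\times L_0^q$, and $-\Delta:W_0^{1,q}\to W^{-1,q}$, are isomorphisms.*

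*(b) Let $(v,p)$ and $\theta$ be finite energy solutions of the homogeneous Stokes and Laplace equations, with the traces of $v,\theta$ in $W^{1,q/2}(\partial\Omega)$. Then $\nabla v$, $p$ and $\nabla\theta$ have nontangential limits almost everywhere, and their nontangential maximal functions belong to $L^{q/2}(\partial\Omega)$.*

## 3. The shape optimization problem

Let $0<L\le\infty$. A pair $(\gamma,u)$ is *admissible* for $g$ if $\gamma\in H_{\nu,L}$ and $u$ is a state for $(\gamma,g)$. Let $m(g)$ be the infimum of $J$ over admissible pairs. A pair attaining it is *optimal*.

**Theorem 3.1 (Existence of an optimal domain).** *Assume (H1). An optimal pair exists, and $m$ is lower semicontinuous for local $L^2$ convergence of $g$.*

*More precisely, let $g_n\to g$, and let $(\gamma_n,u_n)$ be admissible for $g_n$ with bounded cost. Then a subsequence converges, weakly in $H^1\times H^1$ and strongly in $C[0,1]\times L^2$, to a pair admissible for $g$ with $J(\gamma,u)\le\liminf J(\gamma_n,u_n)$.*

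*Proof.* Since $\gamma_n$ vanishes at both endpoints,
$$2\lambda_1\|\gamma_n\|_\infty^2\le\frac{\lambda_1}{2}\|\gamma_n'\|^2\le J(\gamma_n,u_n).\tag{3.1}$$
Thus one value of $M$ serves for all $n$. A subsequence of $\gamma_n$ converges weakly in $H^1$ and uniformly to some $\gamma\in H_{\nu,L}$, and Theorem 2.2 provides $u$. The variance and volume terms converge, and $\|\gamma'\|^2$ is weakly lower semicontinuous. The first two assertions follow by taking minimizing sequences. ∎

## 4. The adjoint system and a finite dimensional reduction

From now on we assume (H2). The map $N:Y\to L^2$ is a quadratic polynomial:
$$N(u+\delta)=N(u)+N'(u)\delta+Q(\delta),\qquad |Q(\delta)|\le|\delta||\nabla\delta|.$$
For $u,z,\delta\in Y$, integration by parts gives $(N'(u)\delta,z)=(\delta,B_uz)$, where
$$B_uz=(v\cdot\nabla w-w_1\nabla v_1-w_2\nabla v_2-S\nabla T,\ \ v\cdot\nabla S+\beta w\cdot\mathbf e)\in L^2.$$
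The *adjoint system* with multiplier $\lambda_0$ is
$$z=K_\gamma(B_uz+\lambda_0r_u),\qquad r_u=(0,2(T-I)).\tag{4.1}$$
It is the weak form of
$$-v\cdot\nabla w+w_1\nabla v_1+w_2\nabla v_2+S\nabla T-a_1\Delta w+\nabla p^*=0,\qquad\operatorname{div}w=0,$$
$$-v\cdot\nabla S-a_2\Delta S-\beta w\cdot\mathbf e=2\lambda_0(T-I),$$
with zero boundary values. By (2.5), every solution in $X_\gamma$ belongs to $Y$.

For large data this system may have a kernel. We handle it by adding an operator of finite rank. Fix a source $g^\circ$. Comparison with $\gamma=0$ and (2.6) give a bound $m\le m^\circ$ for all sources with $\|g-g^\circ\|_{L^2(\Omega_0)}\le1$. By (3.1), we can choose $M$ so that every admissible pair with $J\le m^\circ+1$ has $\gamma\in\mathcal C$. Let
$$\mathcal B=\{g:\|g-g^\circ\|_{L^2(D)}\le1\},$$
and let $R$ be the bound of Theorem 2.2 on $\mathcal B$.

For $\|u\|_{H^1}\le R+1$ and $u,\delta\in X_\gamma$, the transport terms cancel in $(N'(u)\delta,\delta)$. Hence, for some $\sigma>0$,
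$$|(N'(u)\delta,\delta)|\le C\|\delta\|_{L^4}^2\le\tfrac14a(\delta,\delta)+\sigma\|\delta\|^2.$$
Let $W$ be the space of $\mathbb R^3$-valued polynomials up to a given degree, and let $P:L^2\to W$ be the orthogonal projection. For every sufficiently large degree, compactness of $H_0^1(D)\subset L^2$ gives $\sigma\|\delta-P\delta\|^2\le a(\delta,\delta)/4$. We fix such a degree and obtain
$$a(\delta,\delta)-(N'(u)\delta,\delta)+\sigma\|P\delta\|^2\ge\tfrac12a(\delta,\delta).\tag{4.2}$$

**Lemma 4.1 (Local parametrization of the states).** *Let $u_0$ be a state for $(\gamma_0,g_0)\in\mathcal C\times\mathcal B$, and put $y_0=g_0+\sigma Pu_0$. For $(\gamma,y)$ near $(\gamma_0,y_0)$ in $\mathcal C\times L^2$, the equation*
$$u=K_\gamma(N(u)-\sigma Pu+y)\tag{4.3}$$
*has exactly one solution $u=U(\gamma,y)$ with $\|u\|_{H^1}\le R+1$. The map $U$ is continuous into $Y$ and analytic in $y$. For $r\in L^2$, the equation*
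$$z=K_\gamma(B_uz-\sigma Pz+r)\tag{4.4}$$
*has a unique solution $z=Z(\gamma,y)r$, and $Z$ is continuous into $\mathcal L(L^2,Y)$.*

*Proof.* By Lemma 2.1, the operators $\mathrm{Id}-K_\gamma(N'(u)-\sigma P)$ and $\mathrm{Id}-K_\gamma(B_u-\sigma P)$ on $Y$ are compact perturbations of the identity and are norm continuous in $(\gamma,u)$. They are injective by (4.2), hence invertible. This gives $Z$, and the implicit function theorem gives $U$. Uniqueness follows from (4.2) and the identity $N(u)-N(\tilde u)=N'(\frac{u+\tilde u}2)(u-\tilde u)$. ∎

Define
$$\mathcal G(\gamma,y)=y-\sigma PU(\gamma,y),\qquad j(\gamma,y)=J(\gamma,U(\gamma,y)).$$
Then $U(\gamma,y)$ is a state for the source $\mathcal G(\gamma,y)$. Conversely, every nearby state $u$ for a nearby source $g$ arises in this way, with $y=g+\sigma Pu$. Locally, the shape problem therefore reads
$$\text{minimize } j(\gamma,y)\ \text{ over } H_{\nu,L}\times(g+W),\quad\text{subject to }\mathcal G(\gamma,y)=g.\tag{4.5}$$
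On this set $\mathcal G-g$ takes values in $W$, so there are only finitely many equality constraints.

## 5. Differentiability properties

### 5.1. Shape derivatives

**Lemma 5.1 (The shape derivative is a measure).** *Let $\gamma\in\mathcal C$, $f,\xi\in L^2$, $u=K_\gamma f$ and $z=K_\gamma\xi$. There is a measure $\mu_\gamma(u,z)$ on $[0,1]$, bilinear in $(u,z)$, with total variation at most $C\|f\|\|\xi\|$, such that*
$$(\xi,(K_{\gamma+h}-K_\gamma)f)=-\int_0^1\!\!\int h\,d\mu_{\gamma+th}(K_{\gamma+th}f,K_{\gamma+th}\xi)\,dt\tag{5.1}$$
*whenever $\gamma+h\in\mathcal C$. As an element of $H^{-1}(0,1)$, it depends continuously on $(\gamma,f,\xi)\in\mathcal C\times L^2\times L^2$. If $\gamma$ is Lipschitz, then on $(0,1)$*
$$d\mu_\gamma(u,z)=(a_1\partial_nv\cdot\partial_nw+a_2\partial_n\theta\,\partial_nS)(x,\gamma(x))\,dx,\tag{5.2}$$
*and the density belongs to $L^s(0,1)$ for some $s>1$.*

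*Proof.* Let $h$ be smooth and $H=h\chi$. The maximizers $u_t$ in (2.4) converge to $u$ in $H^1$. Use $u$ as a competitor at $t$, and $u_t$ as a competitor at $0$. Together with (2.3), this gives
$$\frac d{dt}e_{\gamma+th}(f)\Big|_{t=0}=2(f,\Lambda u)-\partial_ta^t(u,u)\big|_{t=0}.\tag{5.3}$$
This expression is linear in $h$. It is bounded by $C\|h\|_\infty\|f\|^2$ by (2.5), and it is nonpositive for $h\ge0$. So it equals $-\int h\,d\mu$ for a nonnegative measure $\mu$ that is quadratic in $f$.

Polarization gives a bilinear measure. If $u=0$, then (5.3) vanishes. The Cauchy–Schwarz inequality therefore shows that the bilinear measure depends only on $(u,z)$.

For fixed smooth $h$, (5.3) is continuous in $(\gamma,f)$ by Lemma 2.1. The uniform bound then gives weak-\* continuity of the measures. Since $H_0^1(0,1)\subset C[0,1]$ is compact, this implies continuity in $H^{-1}$. Integration in $t$ proves (5.1) for smooth $h$, and uniform approximation proves it in general.

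Now let $\gamma$ be Lipschitz, and let $p$ be the pressure associated with $u$. Subtract from $(u,p)$ the volume potentials of $f$, which belong to $H^2_{\rm loc}\times H^1_{\rm loc}$ in the plane. Theorem 2.3(b) applies to the remainder. Thus $\nabla u$ and $p$ have boundary values in $L^{q/2}(\partial\Omega_\gamma)$, and their restrictions to $\Gamma_{\gamma+t}$ converge to these values in $L^2_{\rm loc}(0,1)$ as $t\downarrow0$. On $\Gamma_\gamma$ the tangential derivative of $u$ vanishes, and $n\cdot\partial_nv=\operatorname{div}v=0$.

Take $h\in C_c^\infty(0,1)$ and put $\epsilon=a_1|\nabla v|^2+a_2|\nabla\theta|^2$. Inside $\Omega_\gamma$, the integrand in (5.3) is
$$2f\cdot\Lambda u-2a_1\nabla v:\nabla\Lambda v-2a_2\nabla\theta\cdot\nabla\Lambda\theta-\partial_2(H\epsilon).$$
The second derivatives cancel, so it is integrable. Use interior $H^2$ regularity, the equations, and $\operatorname{div}\Lambda v=0$. The integral over $\Omega_{\gamma+t}$ becomes
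$$-\int_{\Gamma_{\gamma+t}}\big[2(a_1\partial_nv-pn)\cdot\Lambda v+2a_2\partial_n\theta\,\Lambda\theta+hn_2\epsilon\big]\,d\mathcal H^1.$$
As $t\downarrow0$, we have $\Lambda u\to-hn_2\partial_nu$, and the pressure term disappears. Since $n_2\,d\mathcal H^1=-dx$, the limit is
$$-\int_0^1h\,(a_1|\partial_nv|^2+a_2|\partial_n\theta|^2)\,dx.$$
Polarization gives (5.2), with $s=q/4$. ∎

For a pair $(\gamma,u)$ with $\gamma\in H_0^1(0,1)$, put
$$\ell(h)=\lambda_1\int_0^1\gamma'h'+\lambda_2\int_0^1\gamma\int_0^1h-\int_0^1(T_d(x,\gamma(x))-I)^2h\,dx.$$

**Proposition 5.2 (Derivative of the Lagrangian).** *The maps $j$ and $\mathcal G$ are $C^1$ on their domain in $H_0^1(0,1)\times L^2$. Let $\lambda_0\in\mathbb R$, $\zeta\in W$, $u=U(\gamma,y)$ and $z=Z(\gamma,y)(\lambda_0r_u+\sigma\zeta)$. Then*
$$D[\lambda_0j-(\zeta,\mathcal G)](h,b)=\lambda_0\ell(h)-\int h\,d\mu_\gamma(u,z)+(z-\zeta,b).\tag{5.4}$$
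*Apart from the term $\lambda_0\lambda_1\int\gamma'h'$, this derivative is norm continuous even for the topology of $\mathcal C\times L^2$.*

*Proof.* Let $\tilde u=U(\gamma+h,y+b)$ and $\delta=\tilde u-u$. Write (4.3) as $u=K_\gamma f$ and $\tilde u=K_{\gamma+h}\tilde f$. For $r\in L^2$, write (4.4) as $z=Zr=K_\gamma\xi$, so that $\|z\|_Y+\|\xi\|\le C\|r\|$. We have
$$(r,\delta)=(\xi,\delta)-(z,(N'(u)-\sigma P)\delta),\qquad(\xi,\delta)=(\xi,(K_{\gamma+h}-K_\gamma)\tilde f)+(z,\tilde f-f).$$
Since $\tilde f-f=(N'(u)-\sigma P)\delta+Q(\delta)+b$, it follows that
$$(r,\delta)=(\xi,(K_{\gamma+h}-K_\gamma)\tilde f)+(z,b)+(z,Q(\delta)).$$
The last term is at most $C\|r\|\|\delta\|\|\nabla\delta\|$ in absolute value, and $\|\nabla\delta\|\to0$ as $(h,b)\to0$. Taking $r=\delta$ and using (2.5), we obtain
$$\|\delta\|\le C(\|h\|_\infty+\|b\|).$$
Since $\tilde f\to f$ in $L^2$, (2.5) and Lemma 5.1 now give
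$$(r,\delta)=-\int h\,d\mu_\gamma(u,Zr)+(Zr,b)+o(\|h\|_{H^1}+\|b\|).\tag{5.5}$$
With $r\in W$, this differentiates $\mathcal G$.

The variance equals
$$\int_D(\theta^2+2\theta T_d)+\int_{\Omega_\gamma}T_d^2-\frac1{|\Omega_\gamma|}\Big(\int_D\theta+\int_{\Omega_\gamma}T_d\Big)^2.$$
This is a $C^1$ function of $(\gamma,u)\in\mathcal C\times L^2$, with partial derivatives $h\mapsto-\int(T_d-I)^2h$ and $r_u$. The bound on $\|\delta\|$ and (5.5) with $r=r_u$ therefore differentiate $j$ and give (5.4). Continuity follows from Lemmas 4.1 and 5.1. ∎

### 5.2. The optimality condition and regularity of the optimal shape

**Theorem 5.3 (Optimality condition).** *Assume (H2). Let $\mathcal K\subset H_{\nu,\infty}$ be convex, and let $(\gamma,u)$ minimize $J$ among all pairs consisting of a bottom in $\mathcal K$ and a corresponding state. Then there are $\lambda_0\in\{0,1\}$ and a solution $z$ of (4.1), not both zero, such that*
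$$\lambda_0\ell(\eta-\gamma)-\int(\eta-\gamma)\,d\mu_\gamma(u,z)\ge0\qquad\forall\eta\in\mathcal K.\tag{5.6}$$
*If the homogeneous adjoint system has only the zero solution, then $\lambda_0=1$.*

*Proof.* Choose $M$ with $\gamma\in\mathcal C$, and consider (4.5) with $\mathcal K$ in place of $H_{\nu,L}$. Restrict the bottom to the convex hull of $\gamma$ and finitely many elements of $\mathcal K$. The finite dimensional Fritz John theorem [7, Theorem 6.1.1] gives a unit vector $(\lambda_0,\zeta)\in[0,\infty)\times W$ such that (5.4) is nonnegative at $(\eta-\gamma,b)$ for all $\eta$ in this hull and all $b\in W$.

The sets of such unit vectors are compact and have the finite intersection property. So one vector works for all $\eta\in\mathcal K$. Varying $b$ gives $Pz=\zeta$, which turns (4.4) into (4.1). Varying $\eta$ gives (5.6). If $\lambda_0=0$, then $Pz=\zeta\ne0$. Otherwise we divide by $\lambda_0$. ∎

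An optimal pair is *normal* if (4.1) and (5.6) hold for some $z$ with $\lambda_0=1$ and $\mathcal K=H_{\nu,L}$.

**Theorem 5.4 (Regularity of the optimal shape).** *Assume (H2), let $0<L\le\infty$, and let $(\gamma,u)$ be a normal optimal pair. For some $s>1$, we have $\gamma\in W^{2,s}(0,1)\subset C^{1,1-1/s}[0,1]$, and the function*
$$F(x)=\big(a_1\partial_nv\cdot\partial_nw+a_2\partial_n(T-T_d)\,\partial_nS+(T-I)^2\big)(x,\gamma(x))$$
*belongs to $L^s(0,1)$. Moreover $\lambda_1|\gamma''|\le|F-\lambda_2\int_0^1\gamma|$ almost everywhere, and*
$$\int_0^1\Big(F+\lambda_1\gamma''-\lambda_2\int_0^1\gamma\Big)(\gamma-\eta)\,dx\ge0\qquad\forall\eta\in H_{\nu,L}.\tag{5.7}$$
*On the open set $\{x\in(0,1):\gamma<1-\nu,\ |\gamma'|<L\}$ we have*
$$-\lambda_1\gamma''+\lambda_2\int_0^1\gamma=F.\tag{5.8}$$
*Under (H3), $\gamma$ is $C^\infty$ on this set.*

*Proof.* Define the finite measure
$$\rho=\mu_\gamma(u,z)+\Big((T_d-I)^2-\lambda_2\int_0^1\gamma\Big)dx\quad\text{on }(0,1).$$
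Condition (5.6) says that $\gamma$ minimizes $\eta\mapsto\lambda_1\int\gamma'\eta'-\int\eta\,d\rho$ over $H_{\nu,L}$.

The function $\eta=0$ lies strictly below the obstacle. By Slater's condition in $C[0,1]$, the obstacle has a multiplier $\omega$, a finite nonnegative measure supported on $\{\gamma=1-\nu\}$. Put $\Theta(x)=\lambda_1^{-1}(\omega-\rho)((0,x))$. Then
$$\int_0^1(\gamma'-\Theta)(\eta'-\gamma')\ge0\qquad\text{for all }\eta\in H_0^1\text{ with }|\eta'|\le L.$$
So $\gamma'$ is the $L^2$ projection of $\Theta$ onto the functions of zero mean bounded by $L$. This projection is $\Pi(\Theta+c)$, where $\Pi$ is truncation to $[-L,L]$ and the constant $c$ makes the mean vanish. In particular $\gamma'$ has bounded variation, and $\gamma$ is Lipschitz even if $L=\infty$.

We claim that
$$\lambda_1|\gamma'(y+)-\gamma'(x-)|\le|\rho|([x,y]),\qquad0<x\le y<1.\tag{5.9}$$
The lower bound on the increment follows from $\omega\ge0$, because $\Pi$ is nondecreasing and 1-Lipschitz. The upper bound is immediate if $[x,y]$ misses the contact set. Otherwise, let $x_*$ and $y_*$ be the first and last contact points in $[x,y]$. They are maxima of $\gamma$, so $\gamma'(x_*-)\ge0\ge\gamma'(y_*+)$. The measure $\omega$ vanishes on $[x,x_*)\cup(y_*,y]$. Hence
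$$\lambda_1(\gamma'(y+)-\gamma'(x-))\le|\rho|([x,x_*))+|\rho|((y_*,y]),$$
which proves the claim.

Since $\gamma$ is Lipschitz, (5.2) gives $\rho=(F-\lambda_2\int\gamma)\,dx$ with $F\in L^s$. Now (5.9) yields $\gamma\in W^{2,s}$ and the pointwise bound. Integration by parts gives (5.7). Variations supported where both constraints are inactive give (5.8).

Assume (H3). Theorem 2.3(a) gives $u,z\in W^{1,q}$, so the right-hand sides of their equations belong to $L^q$. Fix a small $\alpha>0$. If $\gamma$ is $C^{k,\alpha}$ on an open interval, with $k\ge1$, the local Schauder estimates for the Stokes and Laplace equations [2, 12] show that $u$ and $z$ are $C^{k,\alpha}$ up to that part of the bottom. Then $F$ is $C^{k-1,\alpha}$, and (5.8) makes $\gamma$ of class $C^{k+1,\alpha}$. Induction completes the proof. ∎

**Remark 5.5.** The smallness assumptions of [6] make the adjoint equation a contraction, so $\lambda_0=1$ in that regime. Taking for $\mathcal K$ the class of $H^3$ bottoms used there, (5.6) and (5.2) give [6, Theorem 5.3], with two differences in $F$. One is a normalization of the variance by $1/2$. The other is that [6] has $\partial_nT$ in place of $\partial_n(T-T_d)$. The latter is needed when $T_d$ is a fixed function sampled on a moving wall: for $g=-N(0)$, the state $u=0$ exists on every domain, and this term must vanish.

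**Proposition 5.6 (An explicit criterion).** *Assume (H2) and $g=0$. An optimal pair is normal if*
$$\mathrm{Gr}\,A\,\big(\mathrm{Pr}+\pi\sqrt{2|\Omega_\gamma|}\big)<2\pi^3,\qquad A=\operatorname{osc}_{\Omega_\gamma}T_d.$$

*Proof.* By (2.6), $|T-c|\le A/2$ for some $c$. Since $\int v_2=0$, the momentum equation gives $a_1\|\nabla v\|\le\beta A|\Omega_\gamma|^{1/2}/(2\pi)$. Let $(w,S)$ solve the homogeneous adjoint system. Test with $S$ and $w$, and use $-(S\nabla T,w)=((T-c)w,\nabla S)$ and $\|w\|_{L^4}^2\le\sqrt2\|w\|\|\nabla w\|$. We obtain
$$a_2\|\nabla S\|\le\frac\beta{\pi^2}\|\nabla w\|,\qquad a_1\|\nabla w\|\le\frac{\sqrt2}\pi\|\nabla v\|\|\nabla w\|+\frac A{2\pi}\|\nabla S\|.$$
The hypothesis forces $w=0$ and $S=0$. ∎

The experiments in [6] use $\mathrm{Gr}=1$, $\mathrm{Pr}=0.7$, $\lambda_1=1/2$ and $T_d=10x_1(1-x_1)(1-x_2)$. For these values and $g=0$, (2.6) and (3.1) give $\|\gamma\|_\infty\le5/4$ at every optimal pair. Thus $A\le45/8$ and $|\Omega_\gamma|\le9/4$. The left side of the criterion is below $42<2\pi^3$, so Theorem 5.4 applies for every $L$.

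## 6. Generic sources

We return to arbitrary parameters.

**Theorem 6.1 (Normality for a dense set of sources).** *Assume (H2) and $0<L\le\infty$. For every $g$ there are polynomials $b_n\to0$ of bounded degree such that every optimal pair for $g+b_n$ is normal.*

*Proof.* Take $g^\circ=g$ in Section 4. By lower semicontinuity, $m(g+b)+n\|b\|^2$ has a minimizer $b_n$ on the closed unit ball of $W$. Since $n\|b_n\|^2\le m(g)$, we have $b_n\to0$.

For large $n$, any optimal pair for $g+b_n$ gives a local minimizer of $j+n\|\mathcal G-g\|^2$ on $H_{\nu,L}\times(g+W)$. Hence (5.4) is nonnegative in all admissible directions, with $\lambda_0=1$ and $\zeta=-2nb_n$. As in Theorem 5.3, this yields (4.1) and (5.6). ∎

For the rest of the section, $T_d$ is smooth and $g$ ranges over the separable Fréchet space $\mathcal S=C^\infty(\overline\Sigma;\mathbb R^3)$, with locally uniform convergence of all derivatives. Call an admissible pair *free* if $\gamma\in H_{\nu+\tau,L-\tau}$ for some $\tau>0$. For $L=\infty$ this just means $\max\gamma<1-\nu$.

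**Theorem 6.2 (Generic regularity and uniqueness).** *Let $T_d$ be smooth and $0<L\le\infty$. For all $g$ in a residual subset of $\mathcal S$, every free optimal pair is normal, and all free optimal pairs have the same bottom. This bottom belongs to $C^{1,\alpha}[0,1]\cap C^\infty(0,1)$ for some $\alpha>0$ and satisfies (5.8) on $(0,1)$.*

The proof uses two notions. Let $X=(\gamma,u)$, where $\gamma\in\mathcal C\cap H_0^1$ and $u$ is a state. Define
$$c(X)=\dim\{z:\ z=K_\gamma B_uz,\ \ \mu_\gamma(u,z)=0\text{ on }(0,1)\}.$$
Call $X$ *stationary* if some solution of (4.1) with $\lambda_0=1$ satisfies $\ell(h)=\int h\,d\mu_\gamma(u,z)$ for all $h\in H_0^1$.

By (4.2), $P$ is injective on homogeneous adjoint solutions. Formula (5.4), with $\zeta=Pz$, therefore shows that $c(X)$ is the corank of
$$D\mathcal G:H_0^1\times W\to W.$$
It also shows that $X$ is stationary exactly when $Dj=(D\mathcal G)^*\zeta$ on $H_0^1\times W$ for some $\zeta\in W$. By Proposition 5.2, $c$ is upper semicontinuous under the convergence in Theorem 3.1.

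At a free pair, variations of both signs in $C_c^\infty(0,1)$ are admissible. Hence a free normal pair is stationary, and a free optimal pair with $c=0$ is normal.

We do not know that $m$ is continuous. The next lemma replaces continuity.

**Lemma 6.3.** *Let $g_0\in\mathcal S$ and $\varepsilon>0$. Every neighborhood of $g_0$ contains a nonempty open set on which $m\le m(g_0)+\varepsilon$.*

*Proof.* Take an optimal pair $(\gamma,u_0)$ for $g_0$, apply Lemma 4.1 with $g^\circ=g_0$, and keep $\gamma$ fixed. The function
$$d(y)=\det\big(D_y\mathcal G(\gamma,y)|_W\big)$$
is analytic on a ball around $y_0$ in $L^2$. It is nonzero exactly when $D_y\mathcal G$ is invertible on $L^2$. We first show that $d\not\equiv0$.

Choose $u_1=(0,\theta_1)$ with $\theta_1\in C_c^\infty(\Omega_\gamma)$ and $T_1=\theta_1+T_d$ small in $L^4(\Omega_\gamma)$. A solution $\delta=(\delta_v,\delta_\theta)$ of $\delta=K_\gamma N'(u_1)\delta$ satisfies
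$$\|\nabla\delta_v\|\le C\|\nabla\delta_\theta\|,\qquad\|\nabla\delta_\theta\|\le C\|T_1\|_{L^4(\Omega_\gamma)}\|\nabla\delta_v\|,$$
so $\delta=0$. Put $u_s=(1-s)u_0+su_1$. By the analytic Fredholm theorem, $\mathrm{Id}-K_\gamma N'(u_s)$ is invertible for all small $s>0$.

Both $u_0$ and $u_1$ lie in $K_\gamma L^2$, so $u_s=U(\gamma,y_s)$ for some $y_s\to y_0$. Suppose that $D_y\mathcal G(\gamma,y_s)b=0$, and let $\delta=D_yU(\gamma,y_s)b$. Then $b=\sigma P\delta$, and differentiating (4.3) gives $\delta=K_\gamma N'(u_s)\delta$. Hence $b=0$ and $d(y_s)\ne0$.

Polynomials are dense in $L^2$, so $d(y_0+b)\ne0$ for some polynomial $b$. By analyticity, $d(y_0+tb)\ne0$ for all small $t>0$. The sources $g_t=\mathcal G(\gamma,y_0+tb)$ differ from $g_0$ by polynomials of bounded degree and tend to $g_0$ in $\mathcal S$. For small $t$, the inverse function theorem gives every source near $g_t$ a state on $\Omega_\gamma$ with cost at most $m(g_0)+\varepsilon$. ∎

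**Lemma 6.4 (A Sard property).** *Let $g\in\mathcal S$. The set of $b\in W$ such that $g+b\in\mathcal B$ has a stationary pair with $c\ge1$ is Lebesgue null in $W$.*

*Proof.* Let $(\gamma,u)$ be such a pair, with coordinate $y_0\in g+W$ and multiplier $\zeta_0$. Stationarity says that $\gamma''$ is a finite measure. So $\gamma$ is Lipschitz, and then $\gamma\in C^1[0,1]$ by (5.2). Put $\Omega=\Omega_\gamma$, take $q>4$ from Theorem 2.3, and fix $0<\alpha<1-4/q$. Let $\mathrm{Lip}_0$ be the space of Lipschitz functions on $[0,1]$ that vanish at the endpoints, extended by zero.

*Step 1: smoothness.* For smooth $\phi$, consider
$$\mathcal F(h,y)=\int_{\Omega_{\gamma+h}}\phi(x,U(\gamma+h,y))\,dx$$
near $(0,y_0)$ in $\mathrm{Lip}_0\times(g+W)$. We claim that $\mathcal F$ is $C^\infty$ and that
$$D_h\mathcal F(h,y)k=\int_0^1G(h,y)\,k',\quad\text{with }G\text{ a }C^\infty\text{ map into }C^\alpha[0,1].\tag{6.1}$$

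Let $\kappa$ be a smooth compactly supported mollifier on $\mathbb R$, let $\kappa_t=t^{-1}\kappa(\cdot/t)$, and define
$$Eh(x)=\chi(x_2)(\kappa_t*h)(x_1),\qquad t=x_2-\gamma(x_1).$$
The gradient of $Eh$ is a combination, with fixed bounded coefficients, of $\kappa_t*h$, $\kappa_t*h'$ and $\tilde\kappa_t*h'$, where $\tilde\kappa(s)=-s\kappa(s)$. So $E:\mathrm{Lip}_0\to W^{1,\infty}(\Omega)$ is bounded. For small $h$, the map $\mathrm{id}+(Eh)\mathbf e$ is bi-Lipschitz from $\Omega$ onto $\Omega_{\gamma+h}$.

Write (4.3) with its pressure, and pull back unknowns and test functions by composition with this map. We get an equation
$$\mathcal R(h,y,\Xi)=0\ \text{ in }\mathcal Z_{q'}^*,\qquad\Xi\in\mathcal Z_q:=W_0^{1,q}(\Omega;\mathbb R^3)\times L_0^q(\Omega).$$
Pressure test functions of zero mean suffice, because the transformed divergence, multiplied by the Jacobian, has zero mean. The coefficients are rational in $\nabla Eh$ and smooth in $x+(Eh)\mathbf e$, and the equation is polynomial in $\Xi$. Since $W^{1,q}\subset L^\infty$, the map $\mathcal R$ is $C^\infty$.

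The base solution lies in $\mathcal Z_q$ by Theorem 2.3(a). At this solution, both $D_\Xi\mathcal R$ and its formal transpose, as maps $\mathcal Z_q\to\mathcal Z_{q'}^*$, are compact perturbations of the isomorphism in Theorem 2.3(a). Both are injective by (4.2), hence invertible. The implicit function theorem gives a $C^\infty$ solution $\Xi(h,y)$. It represents $U(\gamma+h,y)$ by the uniqueness in Lemma 4.1. Thus $\mathcal F$ is $C^\infty$.

Let $\hat{\mathcal F}(h,\Xi)$ be the pulled back integral, and let $\Xi^*\in\mathcal Z_q$ solve the transposed equation with right-hand side $\partial_\Xi\hat{\mathcal F}$. Then $\Xi^*$ is also smooth in $(h,y)$, and
$$D_h\mathcal F\,k=\partial_h\hat{\mathcal F}\,k-\langle\partial_h\mathcal R\,k,\Xi^*\rangle=\int_\Omega(A_1\cdot\nabla Ek+A_0Ek).$$
Each term of $A_0$ and $A_1$ has at most two factors that are gradients or pressures from $\Xi,\Xi^*$, and its other factors are bounded. So $A_0$ and $A_1$ are smooth maps into $L^{q/2}(\Omega)$.

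Change variables to $(x_1,t)$ and move the convolutions off $k$ and $k'$. This expresses $G$ as a sum of terms
$$\int_0^{M+1}\psi_t*A(\cdot,t)\,dt$$
and of their primitives. Here $\psi$ is the reflection of $\kappa$ or $\tilde\kappa$, and $A$, extended by zero, is a smooth map of $(h,y)$ into $L^{q/2}$. Finally,
$$\|\psi_t*A(\cdot,t)\|_{C^\alpha}\le Ct^{-\alpha-2/q}\|A(\cdot,t)\|_{L^{q/2}}.$$
Since $\alpha<1-4/q$, Hölder's inequality in $t$ shows that $A\mapsto G$ is bounded into $C^\alpha$. This proves (6.1).

*Step 2: reduction to finite dimensions.* The functions $(\zeta,\mathcal G)$ and $j-\frac{\lambda_1}2\|(\gamma+h)'\|^2$ are smooth functions of $y$, $\zeta$ and finitely many integrals $\mathcal F$. Therefore nearby stationary pairs and their multipliers satisfy
$$\Psi(h,y,\zeta):=\lambda_1(\gamma+h)'+G(h,y,\zeta)-\int_0^1G(h,y,\zeta)=0,$$
with $G$ smooth into $C^\alpha$.

The map $h\mapsto h'$ is an isomorphism of $\mathrm{Lip}_0$ onto $L_0^\infty$, and $C^\alpha\subset L^\infty$ is compact. Hence $D\Psi$ is Fredholm. Composing $\Psi$ with a bounded projection onto the range of $D\Psi(0,y_0,\zeta_0)$ gives a submersion whose derivative has finite dimensional kernel. So the nearby zeros of $\Psi$ lie in a finite dimensional $C^\infty$ manifold $\mathcal M$.

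At a point with $c\ge1$, the derivative $D\mathcal G$ is not onto $W$. Such a point is critical for the smooth map $\mathcal G-g:\mathcal M\to W$. By Sard's theorem, the corresponding values $b$ form a null set.

The quadruples $(\gamma,u,b,\zeta)$ under consideration lie in the separable space $C^1[0,1]\times L^2\times W\times W$. Countably many of the above neighborhoods cover them, which proves the lemma. ∎

*Proof of Theorem 6.2.* *Step 1: normality.* Fix a small $\tau>0$. Let $c_\tau(g)$ be the largest value of $c$ among optimal pairs for $g$ with $\gamma\in H_{\nu+\tau,L-\tau}$, and let $c_\tau(g)=0$ if there are none. We show that every nonempty open $O\subset\mathcal S$ contains a nonempty open set on which $c_\tau=0$. We may assume that $O$ lies in the interior of one set $\mathcal B$ from Section 4.

Let $\mathcal D$ be the set of smooth sources for which all optimal pairs are normal. It is dense by Theorem 6.1. Let $k$ be the minimum of $c_\tau$ on $O\cap\mathcal D$, attained at $g_0$. There are $\varepsilon\in(0,1)$ and an open neighborhood $O_0\subset O$ of $g_0$ such that every pair $X$ admissible for a source in $O_0$ satisfies
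$$\gamma\in H_{\nu+\tau,L-\tau},\quad J(X)\le m(g_0)+\varepsilon\quad\Longrightarrow\quad c(X)\le k.\tag{6.2}$$
Otherwise, Theorem 3.1 and the upper semicontinuity of $c$ would give $c_\tau(g_0)>k$.

By Lemma 6.3, $m\le m(g_0)+\varepsilon$ on a nonempty open $O_1\subset O_0$. Thus $c_\tau\le k$ on $O_1$, with equality on $O_1\cap\mathcal D$.

Suppose that $k\ge1$. Given $g\in O_1$, choose $g_n\in O_1\cap\mathcal D$ tending to $g$, and optimal pairs $X_n$ for $g_n$ with $\gamma_n\in H_{\nu+\tau,L-\tau}$ and $c(X_n)=k$. These pairs are stationary. A subsequence converges to a pair $X$ admissible for $g$. By (6.2) and upper semicontinuity, $c(X)=k$.

In the parametrization around $X$, the derivatives $D\mathcal G_n$ at $X_n$ converge in norm to $D\mathcal G$ at $X$, and all have the same rank. Their nonzero singular values are therefore bounded away from zero. Also $Dj_n\rightharpoonup Dj$. Write $Dj_n=(D\mathcal G_n)^*\zeta_n$ with $\zeta_n\perp\ker(D\mathcal G_n)^*$. Then $\zeta_n$ is bounded, and passing to the limit shows that $X$ is stationary.

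So every source in $O_1$ has a stationary pair with $c\ge1$, contradicting Lemma 6.4. Hence $k=0$. Taking $\tau=1/n$, we obtain a residual set of sources for which every free optimal pair has $c=0$ and is therefore normal. Theorem 5.4 gives the regularity and (5.8).

*Step 2: uniqueness.* Let $(\gamma,u)$ be a free optimal pair with $c=0$ and adjoint state $z$. Given a polynomial $b$, choose $W$ to contain it. By density, $D\mathcal G$ maps some finite dimensional subspace of $C_c^\infty(0,1)\times W$ onto $W$. The implicit function theorem gives a $C^1$ curve $(\gamma_t,y_t)$ through our pair with $\gamma_t\in H_{\nu,L}$ and $\mathcal G(\gamma_t,y_t)=g+tb$. Since $Dj=(D\mathcal G)^*Pz$,
$$m(g+tb)\le m(g)+t(z,b)+o(t)\qquad(t\to0).\tag{6.3}$$

Suppose that two such pairs have adjoint states $z_1\ne z_2$. Choose a polynomial $b$ with rational coefficients and a rational $\varrho$ such that $(z_1,b)<\varrho<(z_2,b)$. Apply (6.3) with $z_1$ for $t>0$ and with $z_2$ for $t<0$. For some $n$, the source $g$ then belongs to
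$$\mathcal A_{b,\varrho,n}=\{g:\ m(g+tb)<m(g)+\varrho t\ \text{ for all rational }t\text{ with }0<|t|<1/n\}.$$
This set is Borel, because $m$ is lower semicontinuous. It cannot contain both $g$ and $g+tb$ for such a $t$, since the two inequalities would contradict each other. By Pettis's theorem [14, Theorem 9.9], the difference set of a nonmeager Borel set is a neighborhood of zero. So $\mathcal A_{b,\varrho,n}$ is meager.

Remove these countably many sets from the residual set of Step 1. Remove also the meager set of sources for which $g_2$ vanishes on some disc. For the remaining sources, any two free optimal pairs have $z_1=z_2$.

If $\gamma_1(x)<\gamma_2(x)$ somewhere, then $z_1=0$ on the nonempty open set $\Omega_{\gamma_1}\setminus\overline{\Omega_{\gamma_2}}$. The adjoint heat equation makes $T_1$ constant there, and (2.1) then gives $g_2=0$ there. This was excluded. By symmetry, $\gamma_1=\gamma_2$. ∎

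**Corollary 6.5.** *Let $L=\infty$, let $T_d$ be smooth, and let $g$ belong to the residual set of Theorem 6.2. Suppose that, on the unit square $\Omega_0$,*
$$\tfrac12\operatorname{osc}_{\Omega_0}T_d+\frac{\mathrm{Re}\,\mathrm{Pr}}{\pi^2}\|g_2\|_{L^2(\Omega_0)}<(1-\nu)\sqrt{2\lambda_1}.$$
*Then there is exactly one optimal bottom $\gamma$. It belongs to $C^{1,\alpha}[0,1]\cap C^\infty(0,1)$ and solves (5.8). It is also the unique optimal bottom for every finite slope bound that is at least $\|\gamma'\|_\infty$.*

*Proof.* Estimate (2.6) on $\Omega_0$ gives $m(g)<2\lambda_1(1-\nu)^2$. By (3.1), every optimal pair is free, so Theorems 3.1 and 6.2 apply. The last assertion holds because the smaller admissible class still contains $\gamma$. ∎

The condition in Corollary 6.5 only keeps the bottom away from the obstacle. It involves neither $\mathrm{Gr}$ nor $g_1$.

## 7. Conclusion

Existence and a first-order condition for the Boussinesq shape problem require neither small data nor a slope bound. The shape derivative is a finite measure on every continuous graph. As a result, the $H^1$ penalty forces every normal optimal bottom to be Lipschitz, and then $C^{1,\alpha}$.

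Several questions remain open. We do not know whether an optimal pair can fail to be normal. When a constraint is active and the data are large, we obtain normality for a dense set of sources, but not for a residual one. Our uniqueness result concerns the bottom, not the flow above it. Finally, the argument uses the embedding $H^1(0,1)\subset C[0,1]$, so three dimensional containers need a different approach.

## References

1. F. Abergel and E. Casas, *Some optimal control problems of multistate equations appearing in fluid mechanics*, RAIRO Modél. Math. Anal. Numér. 27 (1993).
2. S. Agmon, A. Douglis and L. Nirenberg, *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I, II*, Comm. Pure Appl. Math. 12 (1959) and 17 (1964).
3. A. Agrachev, *Any sub-Riemannian metric has points of smoothness*, arXiv:0808.4059.
4. D. Barilari and F. Boarotto, *On the set of points of smoothness for the value function for affine optimal control problems*, arXiv:1610.07556.
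5. V. I. Burenkov and P. D. Lamberti, *Spectral stability of higher order uniformly elliptic operators*, arXiv:1204.2848.
6. A. Ceretani, W. Hu, L. Mu and C. N. Rautenberg, *A function space approach to the shape optimization of the Boussinesq system*, arXiv:2504.15522.
7. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.
8. G. De Philippis, J. Lamboley, M. Pierre and B. Velichkov, *Regularity of minimizers of shape optimization problems involving perimeter*, arXiv:1605.06294.
9. R. Dziri and J.-P. Zolésio, *Shape existence in Navier–Stokes flow with heat convection*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 24 (1997), 165–192.
10. C. Foias and R. Temam, *Structure of the set of stationary solutions of the Navier–Stokes equations*, Comm. Pure Appl. Math. 30 (1977).
11. H. Garcke and C. Hecht, *Applying a phase field approach for shape optimization of a stationary Navier–Stokes flow*, arXiv:1407.5470.
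12. M. Giaquinta and G. Modica, *Non linear systems of the type of the stationary Navier–Stokes system*, J. Reine Angew. Math. 330 (1982).
13. D. Jerison and C. E. Kenig, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal. 130 (1995).
14. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
15. C. E. Kenig, *Harmonic Analysis Techniques for Second Order Elliptic Boundary Value Problems*, CBMS 83, AMS, 1994.
16. J. Lamboley and M. Pierre, *Structure of shape derivatives around irregular domains and applications*, arXiv:math/0609526.
17. M. Mitrea and M. Wright, *Boundary value problems for the Stokes system in arbitrary Lipschitz domains*, Astérisque 344 (2012).
18. H. Morimoto, *On the existence and uniqueness of the stationary solution to the equations of natural convection*, Tokyo J. Math. 14 (1991).
19. L. Rifford and E. Trélat, *Morse–Sard type results in sub-Riemannian geometry*, Math. Ann. 332 (2005), 145–159.
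20. G. Savaré, *Regularity results for elliptic equations in Lipschitz domains*, J. Funct. Anal. 152 (1998).
21. V. Šverák, *On optimal shape design*, J. Math. Pures Appl. 72 (1993).
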